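\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A short proof of consistency and efficiency for distributed sequential estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{130mm}\textbf{Abstract}:
To fit a linear model to massive data, Wang and Chang run a sequential procedure on each of several machines and average the stopped estimates. Their main theorem states that the resulting confidence ellipsoid is asymptotically consistent and efficient. We give a short, self-contained proof that needs only two moments of the errors. It works directly at the stopping time, with no fixed-sample central limit theorem, Anscombe condition or invariance principle. One bounded martingale gives the coverage probability, and one moment inequality gives the expected sample size. The same argument covers fixed and randomly sampled covariates.
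\end{minipage}
\end{center}

\section{Introduction}

When a large data set is divided among several machines, one must decide how much data each machine should read and how the results should be merged. \citet{WC18} let every machine stop by its own fixed-size confidence set rule, and weight the least squares estimates by the sample sizes. Their Theorem 1 says that the merged ellipsoid has the nominal coverage in the limit. It also identifies the total sample size to first order, both almost surely and in mean. Their proof rests on a single-machine lemma, for which they refer to the methods of \citet{WC13}, and it takes the asymptotic normality of the stopped estimates as known. Almost all of the work lies in these two facts.

Single-machine results of this kind go back to \citet{CR65} for a mean, and to \citet{Gleser}, \citet{Albert} and \citet{Srivastava} for regression. The customary proof of coverage has three stages. One proves a central limit theorem at fixed sample sizes, verifies uniform continuity in probability by a maximal inequality, and passes to the stopping time by the theorem of \citet{Anscombe}; see \citet{Woodroofe}. \citet{CP11} follow this route, together with a last-time argument, for adaptive designs with bounded covariates. A second route starts from a functional limit theorem and makes a random change of time \citep{GW92,BGY26}.

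Here we do not pass through a limit law at fixed sample sizes. Along almost every sample path, the product of the conditional characteristic functions of the scaled scores, taken up to the stopping time, tends to a Gaussian characteristic function. Bounded convergence then gives the limit law of the stopped score, and this one step replaces all three stages. For the expected sample size, we use only that the rule had not stopped one observation earlier. Crude bounds on the variance estimate and on the design suffice, because the exact constant is supplied by the almost sure limit.

The individual devices are classical, and our contribution is to arrange them into a direct proof. The two-sided bound on the stopping time, and the use of Wald's equation to control its mean, come from \citet{CR65}. Proving a strong law along the squares is Rajchman's method \citep[Section 5.1]{Chung}. Our martingale is the one behind the fundamental identity of \citet{Wald}. Stopping it before its denominator becomes small is a device from martingale limit theory; see \citet{Jakubowski} and \citet[Chapter VIII]{JS}. We prove each of these steps in full. Apart from elementary integration theory, the proof of Theorem \ref{Th1} quotes only the strong law for independent and identically distributed (i.i.d.) variables, L\'evy's continuity theorem, and the Slutsky and continuous mapping theorems.

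Section 2 describes the procedure and states the results, and Section 3 comments on the argument. The complete proof of the main theorem is in Appendices A and B. Appendices C and D treat extensions and are not needed for it.

\section{The distributed procedure for linear models}

There are $M$ machines with independent data streams. Machine $j$ observes
\begin{equation}\label{lm}
y_{jn}=x_{jn}^{\top}\beta_0+\epsilon_{jn},\qquad n\ge1,
\end{equation}
where $x_{jn},\beta_0\in\mathbb R^p$. Its errors have a common distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$. Each $\epsilon_{jn}$ is independent of the collection formed by $x_{jn}$ and the earlier observations. A design is \emph{fixed} if the $x_{jn}$ are nonrandom, and \emph{randomly sampled} if the pairs $(x_{jn},\epsilon_{jn})$, $n\ge1$, are i.i.d. Like Wang and Chang, we treat adaptively chosen covariates separately, in Section \ref{adaptive}.

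\subsection{Stopping rule for an individual machine}

Let $V_{jn}=\sum_{k\le n}x_{jk}x_{jk}^{\top}$. Sampling starts with $n_0>p$ observations, and $V_{jn_0}$ is taken to be nonsingular so that the initial estimate is defined (see Remark \ref{rem}). For $n\ge n_0$, let $\hat\beta_{jn}$ be the least squares estimate, and put
\[
\hat\sigma_{jn}^2=\frac1{n-p}\sum_{k\le n}(y_{jk}-x_{jk}^{\top}\hat\beta_{jn})^2,
\qquad \mu_{jn}=\lambda_{\min}(V_{jn}/n).
\]
Let $a^2$ satisfy $P(\chi_p^2\le a^2)=1-\alpha$, and fix positive numbers $\tilde a_j$ with $\sum_j\tilde a_j^2=a^2$. Given $d>0$, machine $j$ stops at
\begin{equation}\label{Ndef}
N_j=\inf\left\{n\ge n_0:\ \hat\sigma_{jn}^2+\frac1n\le\frac{d^2n}{\tilde a_j^2\mu_{jn}}\right\}.
\end{equation}

\subsection{Merging the stopped estimates}

Put
\[
N^*=\sum_{j=1}^M N_j,\qquad \rho_j=\frac{N_j}{N^*},\qquad
\hat\beta=\sum_{j=1}^M\rho_j\hat\beta_{jN_j},\qquad
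\mu_{N^*}=\sum_{j=1}^M\rho_j\mu_{jN_j}.
\]
The merged confidence set is
\begin{equation}\label{Rdef}
R_{N^*}=\Bigl\{z\in\mathbb R^p:\ (z-\hat\beta)^{\top}
\Bigl(\sum_{j=1}^M\rho_j^2V_{jN_j}^{-1}\Bigr)^{-1}(z-\hat\beta)\le\frac{N^*d^2}{\mu_{N^*}}\Bigr\}.
\end{equation}
The following is Theorem 1 of \citet{WC18}.

\begin{theorem}\label{Th1}
Let each stream follow model \eqref{lm}, with a fixed or randomly sampled design, and assume

\smallskip
\noindent{\rm(A1)} for each $j$, $V_{jn}/n\to\Sigma$ almost surely, where $\Sigma$ is a nonrandom positive-definite matrix.

\smallskip
\noindent Let $\mu=\lambda_{\min}(\Sigma)$. Then, as $d\to0$,
\begin{itemize}
\item[\rm(1)] $d^2N^*/(a^2\sigma^2\mu)\to1$ almost surely,
\item[\rm(2)] $P(\beta_0\in R_{N^*})\to1-\alpha$,
\item[\rm(3)] $d^2E(N^*)/(a^2\sigma^2\mu)\to1$.
\end{itemize}
\end{theorem}

In the terminology of Chow and Robbins, (2) is asymptotic consistency and (3) is asymptotic efficiency. (See Appendices A and B for the proof.)

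\begin{remark}\label{rem}
We have kept the definition of $\mu_{jn}$ under which Wang and Chang state their theorem. With it, the longest axis of \eqref{Rdef} for $M=1$ has length $2d/\mu_{1N_1}$. To guarantee a length of at most $2d$, one should replace $\mu_{jn}$ throughout by its reciprocal, as the computation in their Appendix B does. Theorem \ref{Th1} also holds for that version, with $1/\mu$ in place of $\mu$. In either version $V_{jn_0}$ may be singular, provided that a machine never stops while $V_{jn}$ is singular. These claims are proved in Appendix D.
\end{remark}

\subsection{Adaptively chosen covariates}\label{adaptive}

Model \eqref{lm} allows $x_{jn}$ to depend on the earlier covariates and responses of machine $j$. The proof extends to this case with two small changes.

\begin{theorem}\label{Th2}
For an arbitrary design satisfying model \eqref{lm} and {\rm(A1)}, conclusions {\rm(1)} and {\rm(2)} hold. Conclusion {\rm(3)} holds if the $\mu_{jn}$ are bounded by a constant, as they are in every model with an intercept.
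\end{theorem}

(See Appendix C for the proof.) Some restriction on the design is necessary for (3), so Theorem \ref{Th1} cannot be read as a statement about all random designs satisfying (A1). To see this, take $p=M=1$, $x_{11}=\xi$ and $x_{1n}=1$ for $n\ge2$, where $\xi\ge1$ is independent of the errors and $E\xi^{2/3}=\infty$. Then (A1) holds with $\Sigma=1$. However, $\mu_{1n}\ge\xi^2/n$, so \eqref{Ndef} gives $N_1^3\ge a^2\xi^2/d^2$, and $EN_1=\infty$ for every $d$.

\section{Discussion and concluding remarks}

Anscombe's theorem allows any random index that is asymptotically constant, including one that looks into the future. For this reason it requires control of the estimate over a whole window of sample sizes. A sequential procedure decides whether to take an observation before seeing its error, and the proof below uses this fact in place of such control. The coverage argument needs nothing else about the rule except that $d^2N_j$ tends to a positive constant. The particular form of \eqref{Ndef} serves only to identify that constant and to bound one moment. We have not considered the martingale-difference errors or the shrinkage estimates that appear in the later theorems of Wang and Chang.

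\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A. Behaviour of a single machine}

Fix a machine and drop the index $j$. Write
\[
S_n=\sum_{k\le n}x_k\epsilon_k,\qquad Q_n=\sum_{k\le n}\epsilon_k^2,\qquad
T_n=\sum_{k\le n}|x_k|^2=\operatorname{tr}V_n .
\]
The least squares formulas are
\begin{equation}\label{ls}
\hat\beta_n-\beta_0=V_n^{-1}S_n,\qquad (n-p)\hat\sigma_n^2=Q_n-S_n^{\top}V_n^{-1}S_n .
\end{equation}
With $g_n=\tilde a^2\mu_n(\hat\sigma_n^2+1/n)>0$, the rule is $N=\inf\{n\ge n_0:g_n\le d^2n\}$.

Let $\mathcal F_n$ be generated by the first $n$ observations, and $\mathcal G_n$ by $\mathcal F_{n-1}$ and $x_n$. Thus $\epsilon_n$ is independent of $\mathcal G_n$. There is a constant $K$ such that every bounded $(\mathcal F_n)$-stopping time $\tau$ satisfies
\begin{equation}\label{wald}
EQ_\tau=\sigma^2E\tau,\qquad ET_\tau\le KE\tau .
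\end{equation}
Indeed, $\{\tau\ge n\}\in\mathcal F_{n-1}$, so $EQ_\tau=\sum_n\sigma^2P(\tau\ge n)$. For a randomly sampled design the same calculation applies to $T_\tau$, since (A1) and the strong law force $E|x_1|^2=\operatorname{tr}\Sigma$. For a fixed design, (A1) gives $T_n\le Kn$.

\begin{lemma}\label{lem}
Under the conditions of Theorem \ref{Th1}, let $c=\tilde a^2\sigma^2\mu$. Then $N$ is almost surely finite and, as $d\to0$,
\begin{itemize}
\item[\rm(i)] $d^2N\to c$ almost surely,
\item[\rm(ii)] $dS_N\to\mathcal N(0,c\sigma^2\Sigma)$ in distribution,
\item[\rm(iii)] $d^2EN\to c$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of (i):}
The terms of $S_n$ are orthogonal, so $E|S_n|^2=\sigma^2ET_n\le\sigma^2Kn$. Hence $E\sum_m|S_{m^2}/m^2|^2<\infty$, and $S_{m^2}/m^2\to0$ almost surely. The strong law gives $Q_n/n\to\sigma^2$, so for $m=\lfloor\sqrt n\rfloor$ the Cauchy--Schwarz inequality yields
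\[
|S_n-S_{m^2}|^2\le T_n(Q_n-Q_{m^2})=o(n^2).
\]
Thus $S_n/n\to0$, and \eqref{ls} gives $\hat\sigma_n^2\to\sigma^2$ and $g_n\to c$ almost surely.

On such a path $N$ is finite for every $d$, and $N\to\infty$ as $d\to0$ because every $g_n$ is positive. Once $N>n_0$, the definition of $N$ gives
\[
g_N\le d^2N<g_{N-1}+d^2,
\]
and both bounds tend to $c$. \hfill$\square$

\medskip
\noindent\textbf{Proof of (ii):}
Let $\phi$ be the characteristic function of the errors. Fix $t\in\mathbb R^p$ and put
\[
h_k=d\,t^{\top}x_k,\qquad \Phi_n=\prod_{k\le n}\phi(h_k),\qquad
\gamma=\exp(-c\sigma^2t^{\top}\Sigma t/2),
\]
with $\Phi_0=1$. By (A1), $|x_n|^2=T_n-T_{n-1}=o(n)$, and so $\max_{k\le n}|x_k|^2=o(n)$. Together with (i), this shows that almost surely
\[
\max_{k\le N}|h_k|\to0,\qquad \sum_{k\le N}h_k^2=d^2t^{\top}V_Nt\to c\,t^{\top}\Sigma t .
\]
Since $\phi(u)=\exp\{-\sigma^2u^2/2+o(u^2)\}$ as $u\to0$, it follows that $\Phi_N\to\gamma$ almost surely.

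Let $\nu$ be the largest $n\le N$ with $|\Phi_n|\ge\gamma/2$, and set
\[
U_n=\frac{\exp(\ii d\,t^{\top}S_{n\wedge\nu})}{\Phi_{n\wedge\nu}},
\qquad\text{so that } U_0=1\text{ and }|U_n|\le2/\gamma .
\]
As $|\Phi_n|$ is nonincreasing, the event $\{\nu\ge n\}=\{N\ge n,\ |\Phi_n|\ge\gamma/2\}$ belongs to $\mathcal G_n$. Off this event $U_n=U_{n-1}$. On it $U_n=U_{n-1}e^{\ii h_n\epsilon_n}/\phi(h_n)$, and $E(e^{\ii h_n\epsilon_n}\mid\mathcal G_n)=\phi(h_n)$. Hence $EU_n=1$ for all $n$, and bounded convergence gives $EU_\nu=1$. Therefore
\[
Ee^{\ii d\,t^{\top}S_N}-\gamma=E\bigl(e^{\ii d\,t^{\top}S_N}-\gamma U_\nu\bigr).
\]
The variable on the right has modulus at most $3$. On almost every path, $\nu=N$ for all small $d$, and the modulus is then $|1-\gamma/\Phi_N|$, which tends to $0$. Thus $Ee^{\ii d\,t^{\top}S_N}\to\gamma$ for every $t$, and L\'evy's continuity theorem gives (ii). \hfill$\square$

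\medskip
\noindent\textbf{Proof of (iii):}
Let $d\le1$ and let $l\ge n_0$ be an integer. Put $\tau=N\wedge l$ and $Z=d^2(\tau-n_0)$. Below, $C$ denotes constants that depend on neither $d$ nor $l$. Since $\mu_n\le T_n/n$ and $\hat\sigma_n^2\le(p+1)Q_n/n$,
\begin{equation}\label{crude}
g_n\le CT_n(Q_n+1)/n^2,\qquad n\ge n_0.
\end{equation}
If $\tau>n_0$, the rule did not stop at $n=\tau-1$, so $d^2n<g_n$. As $T_n$ and $Q_n$ are nondecreasing,
\[
d^2(\tau-n_0)^3\le CT_\tau(Q_\tau+1)\le C(T_\tau+Q_\tau+1)^2,
\]
and this is trivially true if $\tau=n_0$. Multiply by $d^4$, take square roots, and apply \eqref{wald} and Jensen's inequality:
\[
EZ^{3/2}\le Cd^2E\tau\le C(EZ+n_0)\le C\bigl\{(EZ^{3/2})^{2/3}+n_0\bigr\}.
\]
Since $EZ^{3/2}$ is finite, this bounds it uniformly in $d$ and $l$. Letting $l\to\infty$ shows that $\{d^2N:0<d\le1\}$ is bounded in $L^{3/2}$, and so is uniformly integrable. Now (iii) follows from (i). \hfill$\square$

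\subsection*{B. Behaviour of the merged estimate}

\noindent\textbf{Proof of Theorem \ref{Th1}:}
The constants $\tilde a_j^2\sigma^2\mu$ add up to $c^*=a^2\sigma^2\mu$. Summing parts (i) and (iii) of Lemma \ref{lem} over $j$ proves (1) and (3).

For (2), put $A_j=N_jV_{jN_j}^{-1}$ and $A=\sum_j\rho_jA_j$. Almost surely, each $A_j$ tends to $\Sigma^{-1}$ and each $\mu_{jN_j}$ tends to $\mu$. Hence the convex combinations $A$ and $\mu_{N^*}$ have these same limits. By \eqref{ls}, Lemma \ref{lem}(ii), the independence of the machines and Slutsky's theorem,
\[
\Delta:=\sqrt{N^*}(\hat\beta-\beta_0)=\frac1{\sqrt{d^2N^*}}\sum_{j=1}^MA_j\,dS_{jN_j}
\longrightarrow\mathcal N(0,\sigma^2\Sigma^{-1})
\]
in distribution. Because $\sum_j\rho_j^2V_{jN_j}^{-1}=A/N^*$, the event $\beta_0\in R_{N^*}$ is
\[
\Delta^{\top}A^{-1}\Delta\le d^2N^*/\mu_{N^*}.
\]
The left side tends in distribution to $\sigma^2\chi_p^2$, and the right side tends almost surely to $c^*/\mu=\sigma^2a^2$. The probability of this event therefore tends to $P(\chi_p^2\le a^2)=1-\alpha$. \hfill$\square$

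\subsection*{C. Proof of Theorem \ref{Th2}}

The type of design entered Appendices A and B only through the bound on $ET_\tau$ in \eqref{wald}, which was used twice.

In part (i), it gave $S_{m^2}/m^2\to0$. For a general design and a positive integer $K$, apply that argument to $\sum_{k\le n}x_k\epsilon_k1\{T_k\le Kk\}$. The terms are orthogonal because $T_k$ is $\mathcal G_k$-measurable. The second moment is at most $\sigma^2Kn$ because $\sum_{k\le n}|x_k|^21\{T_k\le Kk\}\le Kn$. By (A1), on almost every path there is a $K$ for which all the indicators equal $1$. Thus $S_{m^2}/m^2\to0$ almost surely, and (1) and (2) follow as before.

In part (iii), if $\mu_n\le K$ for all $n$, replace $T_n$ by $Kn$ throughout. This proves (3). With an intercept, $V_n/n$ has a diagonal entry equal to $1$, so $\mu_n\le1$. \hfill$\square$

\subsection*{D. The variants in Remark \ref{rem}}

\noindent\textbf{Longest axis:}
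The squared longest semi-axis of \eqref{Rdef} is $d^2\lambda_{\max}(A)/\mu_{N^*}$. In the reciprocal version, $\mu_{N^*}=\sum_j\rho_j\lambda_{\max}(A_j)\ge\lambda_{\max}(A)$, so the longest axis is at most $2d$.

\medskip
\noindent\textbf{Conclusions (1) and (2):}
Set $g_n=\infty$ while $V_n$ is singular; by (A1), this happens for only finitely many $n$. The proofs of (1) and (2) used only that $\mu_n$ is positive, is $\mathcal F_n$-measurable and tends to a positive constant. They therefore apply unchanged to both versions.

\medskip
\noindent\textbf{Conclusion (3):}
For $\lambda>0$, let $L$ be the least integer $\ell\ge n_0$ such that $\lambda_{\min}(V_n/n)\ge\lambda$ for all $n\ge\ell$. We claim that $EL<\infty$ for some $\lambda$. For a fixed design this is immediate from (A1). For a randomly sampled design, choose $b$ so that $E(x_1x_1^{\top}1\{|x_1|\le b\})$ is positive-definite, and call its least eigenvalue $2\lambda$. By \citet{Hoeffding}, an average of $n$ i.i.d.\ variables in $[-b^2,b^2]$ differs from its mean by more than $s$ with probability at most $2\exp\{-ns^2/(2b^4)\}$. Applying this with $s=\lambda/p$ to each entry of $n^{-1}\sum_{k\le n}x_kx_k^{\top}1\{|x_k|\le b\}$ gives
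\[
P\{\lambda_{\min}(V_n/n)<\lambda\}\le2p^2\exp\{-n\lambda^2/(2p^2b^4)\},
\]
which proves the claim.

For $n\ge L$, both $\lambda_{\min}(V_n/n)$ and its reciprocal are at most $\max(1,\lambda^{-2})\,T_n/n$. Thus \eqref{crude} holds for $n\ge L$ in either version. Repeat the proof of Lemma \ref{lem}(iii) with $Z=d^2(\tau-L)^+$, using $d^2E\tau\le EZ+EL$. It shows that $d^2(N-L)^+$ is bounded in $L^{3/2}$. Since $d^2N\le d^2(N-L)^++L$ for $d\le1$, the family $d^2N$ is again uniformly integrable, and (3) follows. \hfill$\square$

\end{document}
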